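\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\numberwithin{equation}{section}
\newcommand{\N}{\mathbb N}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\p}{\mathbb P}
\newcommand{\E}{\mathbb E}
\newcommand{\cF}{\mathcal F}
\newcommand{\cG}{\mathcal G}
\newcommand{\cH}{\mathcal H}
\newcommand{\cP}{\mathcal P}
\newcommand{\one}{\mathbf 1}
\newcommand{\Cov}{\operatorname{Cov}}
\allowdisplaybreaks

\begin{document}
\title{Sharp Exponential Inequalities in Hilbert Spaces\\
for Stationary Spatial Processes with an Application\\
to Functional Kernel Regression}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We prove exponential inequalities for strictly stationary $\alpha$-mixing random fields on $\Z^N$ with values in a separable Hilbert space. For a bounded field, the mean of $V$ observations deviates from its expectation by $\varepsilon$ with probability at most $A_1\exp(-A_2\varepsilon\sqrt V)$. This needs no mixing rate and no decay of the coordinates. The earlier bounds assume exponential mixing and have the effective sample size $V^{1/N}$. For exponentially mixing fields with $N\ge2$ and Weibull-type tails, we determine the order of the worst-case exponent as a function of both $V$ and $\varepsilon$. In particular, the square root cannot be improved. As an application, we obtain faster uniform rates in the functional kernel regression model.\medskip\\
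{\bf Keywords:} Concentration inequalities; Functional data; Maximal correlation; Random fields; Rosenthal inequality; Strong mixing\\
{\bf MSC 2020:} Primary: 60E15; 60G60. Secondary: 60F10; 62G08; 62M40
\end{abstract}

This article is concerned with the deviations of sums of functional data on a spatial lattice. Bounds on such deviations are the main probabilistic input for uniform consistency results in nonparametric statistics.

For geometrically $\alpha$-mixing time series, \cite{MPR09} prove a Bernstein inequality which loses only logarithmic factors. The losses on $\Z^N$ are much larger. Consider a fixed deviation of the mean of $V$ observations in a cube, taken from a bounded, real-valued and exponentially mixing field. Up to logarithms, the bound of \cite{VKF17} has an exponent of order $V^{1/(N+1)}$, and that of \cite{K17} one of order $V^{1/N}$. The main result of the latter paper (Theorem~2.3) treats Hilbert space-valued fields with tails $\kappa_0\exp(-\kappa_1z^\gamma)$ and exponentially decaying coordinate variances. Up to a polynomial factor, it bounds the probability of a deviation $\varepsilon$ by
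\[
\exp\Big\{-A\Big(\frac{\varepsilon V^{1/N}}{(\log V)^2}\Big)^{2\gamma/(2+3\gamma)}\Big\}.
\]
Krebs applies this to a stationary regression model and asks whether the $N$-th root can be removed. For inequalities under other notions of dependence, see \cite{BZ19}, \cite{BCZ23} and \cite{CGT26}.

We settle this question for the exponential inequality. For stationary fields with $N\ge2$, the $N$-th root can be replaced by a square root, and by nothing better. Under exponential mixing we prove the bound $A_1\exp(-A_2\Lambda)$ with
\[
\Lambda=\min\Big\{\varepsilon^2V,\ \max\big\{(\varepsilon V)^{2(N-1)/N^2},\ \varepsilon^{(N-1)/N}\sqrt V\big\},\ (\varepsilon V)^{\gamma/(2\gamma+1)}\Big\},
\]
and we construct stationary fields which attain it in every regime. For fixed $\varepsilon$, the power of $V$ rises from $2\gamma/(N(2+3\gamma))$ to $\gamma/(2\gamma+1)$. This power does not depend on $N$, and it remains valid without any mixing rate. We need no condition on the coordinates or on the shape of the index set. Stationarity is the only hypothesis that we add to those of \citet[Theorem~2.3]{K17}, and it cannot be omitted. We claim no improvement for exponentially mixing time series ($N=1$).

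The starting point is the theorem of \cite{B93} that, for stationary fields, this mixing coefficient controls the maximal correlation. Under conditions on the maximal correlation, Rosenthal inequalities for each fixed order $p$ are due to \cite{BS93}, \cite{Z98}, \cite{PG99} and \cite{UP03}. We borrow from \cite{B92} and \cite{BS93} the idea of splitting the index set by random signs. The new point is that the constants can be made to grow only like $p$ and $p^2$, and this is what yields exponential tails.

Section~\ref{S1} fixes the notation. Section~\ref{S2} contains the inequality without a mixing rate and Section~\ref{S3} the inequality with a rate. We prove the matching lower bounds in Section~\ref{S4} and turn to kernel regression in Section~\ref{S5}. The Appendix collects three known results.

\section{Two mixing coefficients for spatial processes}\label{S1}
Let $\cH$ be a separable real Hilbert space with norm $\|\cdot\|$, and write $\|U\|_p=(\E\|U\|^p)^{1/p}$. For a random field $Z=\{Z_s:s\in\Z^N\}$ put $\cF(I)=\sigma(Z_s:s\in I)$. If $I$ is finite, put $S_I=\sum_{s\in I}Z_s$. Distances on $\Z^N$ refer to the maximum norm, and $I_n=\prod_{i=1}^N\{1,\ldots,n_i\}$. For two $\sigma$-algebras let
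\[
\alpha(\cF,\cG)=\sup_{A\in\cF,\,B\in\cG}|\p(A\cap B)-\p(A)\p(B)|,\qquad
\rho(\cF,\cG)=\sup_{f\in L^2(\cF),\,g\in L^2(\cG)}|\operatorname{Corr}(f,g)|.
\]
As in \cite{K17}, $\alpha(k)$ is the supremum of $\alpha(\cF(I),\cF(I'))$ over all $I,I'\subseteq\Z^N$ at distance at least $k$, whatever their sizes. The field is $\alpha$-mixing if $\alpha(k)\to0$. Define $\rho(k)$ in the same way. Clearly $\alpha(k)\le\rho(k)$. For a (strictly) stationary $\alpha$-mixing field, Lemma~\ref{Bradley} gives
\begin{equation}\label{ar}
\rho(k)\le2\pi\alpha(k).
\end{equation}
If $U,U'$ are centered and $\cH$-valued, an expansion in an orthonormal basis shows that
\begin{equation}\label{cov}
|\E\langle U,U'\rangle|\le\rho(\sigma(U),\sigma(U'))\,\|U\|_2\|U'\|_2.
\end{equation}

We use the following two conditions, in which $\gamma\in(0,\infty]$ and $a\in(0,1/2]$:
\begin{align}
\|Z_0\|_p&\le\kappa p^{1/\gamma}\quad\text{for all }p\ge1,\label{T}\\
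\alpha(k)&\le c_0\exp(-c_1k^{aN})\quad\text{for all }k\ge1.\label{M}
\end{align}
Up to the constants, \eqref{T} is equivalent to $\p(\|Z_0\|\ge z)\le\kappa_0\exp(-\kappa_1z^\gamma)$. For $\gamma=\infty$ it says that $Z_0$ is bounded. Exponential mixing in dimension $N\ge2$ is the case $a=1/N$ of \eqref{M}. We set
\[
\gamma^*=\frac1{2+1/\gamma}.
\]
The positive constants $c,C$ may change from line to line. In Sections~\ref{S2} and~\ref{S3} they depend only on $N$, $\kappa$, $\gamma$ and the bound on the mixing coefficients, and so do $A_1,A_2$.

\section{Exponential inequalities without a mixing rate}\label{S2}
Call a finite family $(X_i)$ \emph{$L$-separated} if $\rho(\sigma(X_i:i\in A),\sigma(X_i:i\notin A))\le e^{-L}$ for every set $A$ of indices. We begin with a moment inequality for such families.

\begin{proposition}\label{MZ}
Let $L,p\ge2$ and $\Gamma^2=p+p^2/L$. Let $X_1,\ldots,X_m$ be centered, $\cH$-valued and $L$-separated, with finite $p$-th moments. Put $S=\sum X_i$, $Q^2=\sum\|X_i\|^2$ and $X_{\max}=\max\|X_i\|$. Then
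\begin{align}
\|S\|_p&\le4\Gamma\|Q\|_p,\label{mz}\\
\|S\|_p&\le4\Gamma\|Q\|_2+32\Gamma^2\|X_{\max}\|_p\qquad\text{if }p\ge4.\label{ros}
\end{align}
\end{proposition}
\begin{proof}
Write $s_p=\|S\|_p$ and $q=\|Q\|_p$. Let $(\epsilon_i)$ be independent fair signs, independent of $X=(X_i)$. Put
\[
U=S+\sum\epsilon_iX_i=2\sum_{\epsilon_i=1}X_i,\qquad U'=S-\sum\epsilon_iX_i=2\sum_{\epsilon_i=-1}X_i.
\]
For fixed signs, the maximal correlation of $U$ and $U'$ is at most $e^{-L}$. Moreover, $\E_\epsilon\langle U,U'\rangle=\|S\|^2-Q^2$ and $\E_\epsilon\|U\|^2=\E_\epsilon\|U'\|^2=\|S\|^2+Q^2$. Averaging \eqref{cov} over the signs gives $s_2^2-\E Q^2\le e^{-2}(s_2^2+\E Q^2)$. Hence $s_2^2\le2q^2$.

Now let $p>2$ and $p'=\max\{2,p/2\}$. For fixed signs,
\begin{equation}\label{split}
\E_X\big[\|U\|^{p/2}\|U'\|^{p/2}\big]\le\E_X\|U\|^{p/2}\,\E_X\|U'\|^{p/2}+\tfrac12e^{-L}\,\E_X\big[\|U\|^p+\|U'\|^p\big].
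\end{equation}
We average each term over the signs. By the inequalities of Jensen and Minkowski, the average of the left-hand side is at least
\[
\E(\|S\|^2-Q^2)_+^{p/2}\ge(s_p^2-q^2)_+^{p/2}.
\]
Put $G=\|S\|^2+pQ^2$. Lemma~\ref{Bonami} gives $\E_\epsilon\|U\|^p=\E_\epsilon\|U'\|^p\le G^{p/2}$, which controls the last term. In the first term on the right, evaluate $U'$ at an independent copy of $X$ and apply the Cauchy--Schwarz inequality in $\epsilon$. The average of this term is then at most $(\E G^{p/4})^2\le\|G\|_{p'/2}^{p/2}$. Altogether,
\[
(s_p^2-q^2)_+^{p/2}\le(s_{p'}^2+pq^2)^{p/2}+e^{-L}(s_p^2+pq^2)^{p/2}.
\]
If the first summand is the larger one, then $s_p^2\le2^{2/p}(s_{p'}^2+(p+1)q^2)$. Otherwise, since $2e^{-L}\le e^{-L/2}$, we have $s_p^2-q^2\le e^{-L/p}(s_p^2+pq^2)$. As $1/(1-e^{-y})\le1+1/y$, this implies $s_p^2\le(p+1)(1+p/L)q^2$. In both cases
\[
s_p^2\le2^{2/p}\big\{s_{p'}^2+\tfrac32p(1+p/L)q^2\big\}.
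\]
Iterate this over those of the exponents $p,p/2,p/4,\ldots$ which exceed $2$. Their sum is at most $2p$, and the product of the leading factors is at most $4$. Thus $s_p^2\le4(2+3\Gamma^2)q^2\le16\Gamma^2q^2$, which is \eqref{mz}.

For $p\ge4$, apply \eqref{mz} with exponent $p/2$ to the variables $\|X_i\|^2-\E\|X_i\|^2$. Their square function is at most $X_{\max}Q+\E[X_{\max}Q]$. Therefore $q^2\le\E Q^2+8\Gamma\|X_{\max}\|_p\,q$, and so $q\le\|Q\|_2+8\Gamma\|X_{\max}\|_p$. Inserting this in \eqref{mz} proves \eqref{ros}.
\end{proof}

\begin{theorem}\label{NoRate}
Let $Z$ be a centered, stationary, $\alpha$-mixing field with values in $\cH$. Let $I\subseteq\Z^N$ have $V\ge1$ elements. Then for $p\ge4$
\begin{equation}\label{nr1}
\|S_I\|_p\le C\Big(p\sqrt V\,\|Z_0\|_2+p^2\big\|\max_{s\in I}\|Z_s\|\big\|_p\Big),
\end{equation}
where $C$ depends only on $N$ and on an integer $k_0$ with $2\pi\alpha(k_0)\le e^{-2}$. If \eqref{T} holds, then for $p\ge2$ and $\varepsilon>0$
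\begin{gather}
\|S_I\|_p\le C\big(p\sqrt V+p^{2+1/\gamma}\big),\label{nr2}\\
\p\big(V^{-1}\|S_I\|\ge\varepsilon\big)\le A_1\exp\Big(-A_2\min\big\{\varepsilon\sqrt V,\ (\varepsilon V)^{\gamma^*}\big\}\Big).\label{nr3}
\end{gather}
\end{theorem}
\begin{proof}
Split $I$ along the $k_0^N$ cosets of $k_0\Z^N$. By \eqref{ar}, the variables in each part are $2$-separated, so \eqref{ros} gives \eqref{nr1}. Under \eqref{T}, with $q=\max\{p,\log V\}$,
\begin{equation}\label{max}
\big\|\max_{s\in I}\|Z_s\|\big\|_p\le V^{1/q}\|Z_0\|_q\le e\kappa q^{1/\gamma},\qquad p^2q^{1/\gamma}\le p^{2+1/\gamma}+C\sqrt V.
\end{equation}
This gives \eqref{nr2} for $p\ge4$, and hence for $p\ge2$. For \eqref{nr3}, use Markov's inequality with $p$ a small multiple of the minimum. If this $p$ is below $2$, the claim is trivial with $A_1=e^2$.
\end{proof}

For a bounded field only $\varepsilon\le\kappa$ matters, so the exponent in \eqref{nr3} has the order $\varepsilon\sqrt V$.

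Stationarity is essential. Let $I$ be a cube of side $r$, let $E$ be an event of probability $e^{-r}$, and let $\varsigma$ be an independent fair sign. Put $Z_s=\varsigma\one_E$ on $I$ and $Z_s=0$ elsewhere. Then $\alpha(k)\le e^{-k}$ for all $k$, whereas $\p(|S_I|=V)=\exp(-V^{1/N})$. For $N\ge3$ this is incompatible with \eqref{nr3}.

\section{Exponential inequalities with a mixing rate}\label{S3}
In this section $Z$ is centered, stationary and $\cH$-valued, and it satisfies \eqref{T} and \eqref{M}. The set $I$ has $V\ge1$ elements. Let $\cP_j$ be the partition of $\Z^N$ into the cubes $2^jz+\{1,\ldots,2^j\}^N$, $z\in\Z^N$, of volume $v_j=2^{jN}$. Put
\[
\beta=\frac{1-2a}{2-2a}.
\]

Color the cubes of $\cP_j$ according to $z$ modulo $\ell$. Distinct cubes of one color are at distance at least $(\ell-1)2^j$. By \eqref{ar} and \eqref{M}, we can fix $\ell$ such that $\rho((\ell-1)2^j)\le\exp(-3v_j^a)$ for all $j\ge0$. Now apply \eqref{ros} to each of the $\ell^N$ colors. For $p\ge4$ and any finite family of $\cF(b)$-measurable variables $D_b$, $b\in\cP_j$, we obtain
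\begin{equation}\label{block}
\Big\|\sum_b(D_b-\E D_b)\Big\|_p\le C\Gamma_j\Big(\sum_b\E\|D_b\|^2\Big)^{1/2}+C\Gamma_j^2\big\|\max_b\|D_b\|\big\|_p,\qquad\Gamma_j^2=p+\frac{p^2}{v_j^a}.
\end{equation}
The next proof combines these bounds across the scales $j$. Truncation at levels which depend on the scale is also used, in a different way, by \cite{MPR11}.

\begin{proposition}\label{Multi}
If $a<1/2$, then for $p\ge2$
\[
\|S_I\|_p\le C\big(\sqrt{pV}+p^{1/(1-a)}V^\beta+p^{2+1/\gamma}\big).
\]
\end{proposition}
\begin{proof}
We may assume $p\ge4$ and, by \eqref{nr2}, $V\ge p^2$. Put $v=\min\{p^{1/a},(V/p^2)^{1/(1-a)}\}\ge1$, and let $J$ be maximal with $v_J\le v$. For $0\le j\le J$ and $b\in\cP_j$ define
\[
\delta=\frac{1-2a}4,\qquad y_j=(v_J/v_j)^\delta,\qquad u_j=y_j\sqrt{v_j},\qquad T_b=S_{b\cap I}\one\{\|S_{b\cap I}\|\le u_j\}.
\]
For $j=0$ put $D_b=S_{b\cap I}-T_b$. For $j\ge1$ put $D_b=\sum_{b'}T_{b'}-T_b$, where $b'$ runs over the $2^N$ cubes of $\cP_{j-1}$ in $b$. Then
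\begin{equation}\label{tele}
S_I=\sum_{j=0}^J\sum_{b\in\cP_j}D_b+\sum_{b\in\cP_J}T_b.
\end{equation}
Since $\E S_I=0$, the identity remains true when every summand is centered.

Fix $q=2+2/\delta$. By \eqref{nr2}, $\|S_{b\cap I}\|_q\le C|b\cap I|^{1/2}$. For $b\in\cP_j$ this gives
\[
\p(\|S_{b\cap I}\|>u_j)\le C|b\cap I|\,v_j^{-1}y_j^{-q}.
\]
If $j\ge1$, then $\|D_b\|\le(2^N+1)u_j$, and $D_b=0$ unless the truncation is active at $b$ or at one of the $b'$. Consequently
\[
\sum_{b\in\cP_j}\E\|D_b\|^2\le CVy_j^{2-q}=CV(v_j/v_J)^2.
\]
This also holds for $j=0$, because $\E\|Z_0\|^q\le C$. Furthermore,
\[
\Gamma_j^2\le(v_J/v_j)^a\,\Gamma_J^2,\qquad\Gamma_j^2u_j\le(v_j/v_J)^\delta\,\Gamma_J^2\sqrt{v_J}.
\]
In the last sum of \eqref{tele} we have $\sum_b\E\|T_b\|^2\le CV$ and $\|T_b\|\le\sqrt{v_J}$. Apply \eqref{block} to each level, using \eqref{max} for $j=0$, and sum the geometric series. This gives
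\[
\|S_I\|_p\le C\big(\Gamma_J\sqrt V+\Gamma_J^2\sqrt{v_J}+p^{2+1/\gamma}\big).
\]
By the choice of $v$, we have $\Gamma_J^2\le Cp^2v^{-a}$ and $\Gamma_J^2v_J\le CV$. So the first two terms are bounded by a multiple of $p\,v^{-a/2}\sqrt V=\max\{\sqrt{pV},\,p^{1/(1-a)}V^\beta\}$.
\end{proof}

We come to the main upper bound. Define
\begin{equation}\label{Lambda}
\Lambda(x,V)=\min\Big\{\frac{x^2}V,\ \max\big\{x^{2a(1-a)},\ x^{1-a}V^{a-1/2}\big\},\ x^{\gamma^*}\Big\}.
\end{equation}
The formula in the introduction is the case $a=1/N$, $x=\varepsilon V$.

\begin{theorem}\label{Main}
Let $Z$ be a centered, stationary, $\cH$-valued field which satisfies \eqref{T} and \eqref{M}. Then for every $I\subseteq\Z^N$ with $V\ge1$ elements and every $x>0$
\[
\p(\|S_I\|\ge x)\le A_1\exp\{-A_2\Lambda(x,V)\}.
\]
The constants depend only on $N,a,c_0,c_1,\kappa$ and $\gamma$.
\end{theorem}
\begin{proof}
Put
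\[
M=M(p)=\sqrt{pV}+p^{1/(1-a)}(V\wedge p^{1/a})^\beta+p^{2+1/\gamma}.
\]
Then $M(\Lambda(x,V))\le3x$, and $M(tp)\le\sqrt t\,M(p)$ for $t\le1$. So it suffices to show that
\begin{equation}\label{goal}
\p(\|S_I\|>CM)\le Ce^{-p}\qquad\text{for even }p\ge4.
\end{equation}
By projecting and passing to the limit, we may assume that $\cH$ has finite dimension. Let $j$ be minimal with $v_j\ge p^{1/a}$, so that $\Gamma_j^2\le2p$. If $p\le\log V$, then \eqref{block} with $D_b=S_{b\cap I}$, together with \eqref{nr2} and \eqref{max}, gives
\[
\|S_I\|_p\le C\sqrt{pV}+Cp\,v_j(\log V)^{1/\gamma}\le C\sqrt{pV},
\]
and \eqref{goal} follows.

Let $p>\log V$. It is enough to treat the sum $S'=\sum_{i=1}^mX_i$, where $X_i=S_{b_i\cap I}$ and the $b_i\in\cP_j$ are the cubes of one color which meet $I$. This family is $3p$-separated, and $m\le e^p$. Put $w_i=|b_i\cap I|\le C(V\wedge p^{1/a})$. Let $S^*=\sum X_i^*$, where the $X_i^*$ are independent and $X_i^*$ has the law of $X_i$. We proceed in two steps.

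In the first step we bound $S^*$. For $2\le q\le p$ we have $\|X_i\|_q\le C(\sqrt{qw_i}+q\lambda_{i,q})$, where
\[
\lambda_{i,q}=\begin{cases}q^{a/(1-a)}w_i^\beta+q^{1+1/\gamma}&\text{if }a<1/2,\text{ by Proposition~\ref{Multi}},\\
\sqrt{w_i}+q^{1+1/\gamma}&\text{if }a=1/2,\text{ by \eqref{nr2}}.\end{cases}
\]
In both cases $\lambda_{i,q}\le CM/p$ and $\lambda_{i,q}\le2q^{1+1/\gamma}\sqrt{w_i}$. Take $t=cp/M$ with $c$ small. In $(Ct\lambda_{i,q})^q$, use the second bound for two of the factors and the first bound for the others. With sums over even $q\in[2,p]$, this gives
\begin{align*}
1+\sum_q\frac{t^q\E\|X_i\|^q}{q!}&\le1+\sum_q\big(Ct^2w_i/q\big)^{q/2}+\sum_q(Ct\lambda_{i,q})^q\\
&\le e^{Ct^2w_i}+Ct^2w_i\sum_qq^{2+2/\gamma}2^{-q}\le e^{Ct^2w_i}.
\end{align*}
As $p$ is even, an expansion into inner products shows that $\E\|\sum\epsilon_ix_i\|^p\le\E(\sum\epsilon_i\|x_i\|)^p$ for independent fair signs and $x_i\in\cH$. Symmetrization and the multinomial theorem now yield
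\[
\E\|S^*\|^p\le2^p\,\E\Big(\sum\epsilon_i\|X_i^*\|\Big)^p\le2^p\,p!\,t^{-p}e^{Ct^2V}\le(CM)^p,
\]
where we used $t^2V\le p$.

In the second step we compare $S'$ with $S^*$. Splitting off one factor at a time shows that, for $u\in\cH$,
\[
\big|\E e^{\mathrm i\langle u,S'\rangle}-\E e^{\mathrm i\langle u,S^*\rangle}\big|\le4me^{-3p}\le4e^{-2p}.
\]
By averaging over a Gaussian $u$, the same bound holds for the test functions $e^{-\tau\|z\|^2}$, $\tau\ge0$. For $y>0$, the function $\varphi(z)=(1-e^{-\|z\|^2/y^2})^{p/2}$ is a linear combination of these, and the absolute values of its coefficients sum to $2^{p/2}$. It satisfies $2^{-p/2}\one\{\|z\|>y\}\le\varphi(z)\le(\|z\|/y)^p$. Hence
\[
\p(\|S'\|>y)\le(CM/y)^p+4\cdot2^pe^{-2p}.
\]
Taking $y$ to be a large multiple of $M$ proves \eqref{goal}.
\end{proof}

\section{Optimality of the exponential inequalities}\label{S4}
We show that Theorem~\ref{Main} is sharp up to the constants, already for real-valued fields. The examples contain rare cubes on which the field has a common bias. The difficulty is that, by \eqref{ar}, two distant sets of sites must not both be able to recognize such a cube, however rare it is. We achieve this with random parameters, called gates, for which any sample is better explained by a smaller value than by the true one.

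\begin{lemma}\label{Gate}
Let $m\ge1$ be an integer and $L\ge1$. There is a random variable $\theta\in[0,1]$, called an $(m,L)$-gate, with
\[
\p(\theta=1)\ge\exp\big\{-C(L+L\log m+\sqrt{Lm})\big\}
\]
for a universal $C$, such that
\begin{equation}\label{gate}
\E\big[\one\{\theta>0\}\,\E[f(\xi)\mid\theta]^2\big]\le e^{-L}\,\E f(\xi)^2\qquad\text{for all }f
\end{equation}
in each of the following cases.
\begin{itemize}
\item[(a)] Given $\theta$, the vector $\xi$ consists of $m$ independent Bernoulli$(\theta)$ variables.
\item[(b)] Given $\theta$, the vector $\xi$ consists of finitely many independent signs with means $\theta\mu_s$, where $|\mu_s|\le1/2$ and $\sum\mu_s^2\le m$.
\end{itemize}
In particular, $\p(\theta>0)\le e^{-L}$.
\end{lemma}
\begin{proof}
Put $\ell=\lceil\sqrt{m/L}\rceil$, $\psi=\pi/(2\ell)$, $\tau=\sin^2\psi$ and $i_0=1+\lceil\log_2m\rceil$. Then $m\tau\le2.5L$. Define $0=t_0<t_1<\cdots<t_{i_0+\ell}=1$ by
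\[
t_i=\tau\exp(-4L\,2^{1-i})\quad(1\le i\le i_0),\qquad t_{i_0+i}=\sin^2(i\psi)\quad(1\le i\le\ell).
\]
Let $\pi_i=\p(\theta=t_i)$ be proportional to $e^{-42Li}$. The bound on $\p(\theta=1)$ follows.

Let $P_i$ be the law of $\xi$ given $\theta=t_i$, and let $r_i=\int(dP_i/dP_{i-1})^2\,dP_{i-1}$. We claim that $r_i\le e^{40L}$, except for $i=1$ in case (a). We use the identity $\sin^2(y+\psi)-\sin^2y=\sin\psi\,\sin(2y+\psi)$. It shows that $(t_i-t_{i-1})^2\le\tau$ for all $i$. So in case (b)
\[
r_i=\prod_s\Big(1+\frac{(t_i-t_{i-1})^2\mu_s^2}{1-t_{i-1}^2\mu_s^2}\Big)\le e^{4m\tau/3}\le e^{4L}.
\]
In case (a), for $i\ge2$,
\[
r_i^{1/m}=1+\frac{(t_i-t_{i-1})^2}{t_{i-1}(1-t_{i-1})}\le1+\frac{t_i^2}{t_{i-1}}.
\]
For $i\le i_0+1$ we have $t_i^2/t_{i-1}\le\tau e^{4L/m}$, whence $r_i\le e^{4L+m\tau}$. For $i>i_0+1$ we have $t_{i-1}=\sin^2y$ with $\psi\le y\le\pi/2-\psi$. Then $\sin(2y+\psi)\le\sin2y+\sin\psi\le2\sin2y$, and so $r_i\le(1+16\tau)^m\le e^{40L}$. This proves the claim.

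By the Cauchy--Schwarz inequality, $\pi_i(P_if)^2\le\pi_ir_iP_{i-1}f^2\le e^{-2L}\pi_{i-1}P_{i-1}f^2$. In the exceptional case, we distinguish $\xi=0$ from $\xi\ne0$ and get
\[
\pi_1(P_1f)^2\le2\pi_1f(0)^2+2mt_1\pi_1P_1f^2\le e^{-2L}\pi_0P_0f^2+\tfrac12e^{-L}\pi_1P_1f^2.
\]
Summing over $i\ge1$ gives \eqref{gate}.
\end{proof}

Next we define two models $\zeta$ on the cube $D=\{1,\ldots,R\}^N$, where $R=2^J$. Let $0\le j_0\le J$, and put $W=v_J$ and $v=v_{j_0}$. Independently for $j=j_0,\ldots,J$, take a $(W/v_j,L_j)$-gate $\theta_j$. Given $\theta_j$, attach independent Bernoulli$(\theta_j)$ variables $\xi^{(j)}_b$ to the cubes $b\in\cP_j$ in $D$. Let $b_j(s)\in\cP_j$ be the cube containing $s$, let $\varsigma$ be an independent fair sign, and put
\[
\eta_s=\varsigma\prod_{j=j_0}^J\xi^{(j)}_{b_j(s)},\qquad s\in D.
\]
\begin{description}
\item[Model I.] Take $j_0=0$, $L_j=v_j^a$ for $j<J$, and $L_J=\sqrt W$. Put $\zeta=\eta$. The \emph{background} of this model is the zero field.
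\item[Model II.] Take $L_j=v_j^a$ for all $j$, and a further independent $(W/v,v^a)$-gate $\theta_*$. Given all these variables, the $\zeta_s$ are independent signs with means $\theta_*\eta_s/(2\sqrt v)$. The \emph{background} is a field of independent fair signs.
\end{description}
Let $E$ be the event that all gates are positive, and $O$ the event that all are equal to $1$. Given $E^c$, the field $\zeta$ has the law of the background. Lemma~\ref{Gate} and summation over $j$ give
\begin{equation}\label{cost}
\p(E)\le e^{-L_J}\le e^{-W^a},\qquad\p(O)\ge\exp\big\{-C\big(L_J+\sqrt{Wv^{a-1}}\big)\big\}.
\end{equation}

To obtain a stationary field, take the following independent objects: a background field $Z^0$ on $\Z^N$, copies $(\zeta^w,E_w,O_w)$ of the model for $w\in\Z^N$, and Bernoulli$((2R)^{-N})$ marks $\nu_w$. Call $w$ \emph{selected} if $\nu_w=1$ and all other marks at distance less than $R$ from $w$ vanish. This has probability at least $(2R)^{-N}/4$, and the cubes $w+D$ of the selected sites are disjoint. Put
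\begin{equation}\label{field}
Z_s=\begin{cases}\zeta^w_{s-w}&\text{if }s\in w+D\text{ for a selected }w\text{ for which }E_w\text{ occurs},\\ Z_s^0&\text{otherwise.}\end{cases}
\end{equation}
This field is stationary, symmetric and bounded by $1$.

\begin{proposition}\label{Mix}
In both models, the field \eqref{field} satisfies $\rho(k)\le c_0\exp(-c_1k^{aN})$, where $c_0,c_1$ depend only on $N$ and $a$.
\end{proposition}
\begin{proof}
We first consider $\zeta$. Let $I,I'\subseteq D$ be nonempty sets at distance $k\ge1$. Let $f,g$ be functions of $\zeta_I$ and $\zeta_{I'}$ with mean $0$ and variance $1$. Put $j=\lfloor\log_2k\rfloor$. We choose a gate $\theta$ and a collection $\omega$ of variables as follows.
\begin{itemize}
\item If $j\ge j_0$, let $\theta=\theta_j$, and let $\omega$ consist of $\varsigma$, the other gates and the $\xi^{(i)}$ with $i\ne j$. Note that no cube of $\cP_j$ meets both $I$ and $I'$.
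\item If $j<j_0$, which happens only in Model II, let $\theta=\theta_*$, and let $\omega$ consist of $\varsigma$ and all $\theta_i$ and $\xi^{(i)}$.
\end{itemize}
In either case, $f$ and $g$ are independent given $(\omega,\theta)$, and the gate $\theta$ has a parameter $L\ge(k/2)^{aN}$. Apply \eqref{gate} conditionally on $\omega$, in the first case to $\E[f\mid\omega,\xi^{(j)}]$ and in the second case to $f$ itself. Do the same for $g$. Since $E\subseteq\{\theta>0\}$ is determined by $(\omega,\theta)$,
\[
|\E[fg\one_E]|\le\E\big[\one\{\theta>0\}\,|\E[f\mid\omega,\theta]|\,|\E[g\mid\omega,\theta]|\big]\le e^{-L}.
\]
Given $E^c$, the variables $f$ and $g$ are independent as well. As they are centered,
\[
|\E[fg\one_{E^c}]|=\frac{|\E[f\one_E]\,\E[g\one_E]|}{\p(E^c)}\le\frac{\p(E)}{\p(E^c)}\le2e^{-L}.
\]
So the coefficient $\rho(k)$ of $\zeta$ is at most $3\exp(-(k/2)^{aN})$.

We turn to $Z$. By construction $\rho(k)=0$ for $k\ge4R$. Let $k<4R$, and let $f,g$ be standardized functions of $Z$ on two sets at distance at least $k$. Given $\nu$, the restrictions of $Z$ to the selected cubes and to the remaining sites are independent, and on each selected cube $Z$ has the law of $\zeta$. By Lemma~\ref{CF},
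\begin{equation}\label{c1}
|\E\Cov(f,g\mid\nu)|\le3\exp(-(k/2)^{aN}).
\end{equation}

It remains to bound $\bar f=\E[f\mid\nu]$ and $\bar g=\E[g\mid\nu]$. We use an orthogonal expansion, as in \cite{DKS01} and \cite{Y08}. Let $U$ be the set of sites at distance less than $R$ from some $w$ for which $E_w$ occurs. It is independent of $\nu$, and $\p(s\in U)\le q:=2^NWe^{-W^a}$ for every $s$. The field $Z$ is measurable with respect to the $\sigma$-algebra $\cG$ generated by $Z^0$, all copies of the model and the marks in $U$. Write $\bar f=\sum_Ac_Ae_A$, where $A$ runs over the nonempty finite sets and $e_A$ is the product of the standardized marks in $A$. Then $\E[\bar f\mid\cG]=\sum_{A\subseteq U}c_Ae_A$ has squared norm $\sum c_A^2\,\p(A\subseteq U)\le q\|\bar f\|_2^2$. Hence
\[
\|\bar f\|_2^2=\E[f\bar f]=\E\big[f\,\E[\bar f\mid\cG]\big]\le\sqrt q\,\|\bar f\|_2.
\]
The same holds for $\bar g$. So $|\Cov(\bar f,\bar g)|\le q\le C\exp(-\frac12(k/4)^{aN})$. Adding this to \eqref{c1} proves the claim.
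\end{proof}

\begin{theorem}\label{Lower}
Let $N\ge1$, $a\in(0,1/2]$, $\gamma\in(0,\infty]$ and $C'\in(0,1]$. There are constants $\kappa,c_0,c_1,c_*,C>0$ with the following property. Let $\mathcal Z$ be the class of centered, stationary, real-valued fields satisfying \eqref{T} and \eqref{M}. Consider the pairs $(n,x)$ with
\[
\min_in_i\ge C'\max_in_i,\qquad\sqrt V\le x\le c_*V^{1+1/(2\gamma)},\qquad V=|I_n|.
\]
\begin{itemize}
\item[(i)] There is a single field in $\mathcal Z$ such that $\p(S_{I_n}\ge x)\ge\exp(-Cx^{\gamma^*})$ for all these pairs.
\item[(ii)] For each of these pairs there is a field in $\mathcal Z$ such that $\p(S_{I_n}\ge x)\ge\exp(-C\Lambda(x,V))$.
\end{itemize}
\end{theorem}
\begin{proof}
(i) For $J\ge1$, let $Z^{(J)}$ be independent fields \eqref{field} built from Model I on the cube of side $2^J$. By \eqref{cost}, $\p(Z^{(J)}_s\ne0)\le e^{-\sqrt{v_J}}$. These bounds sum to at most $\sum_{J\ge1}\exp(-2^{J/2})<1/2$. Put $Z_s=v_J^{1/(2\gamma)}Z_s^{(J)}$ for the largest $J$ with $Z^{(J)}_s\ne0$, and $Z_s=0$ if there is none. This field is stationary and symmetric. It satisfies \eqref{M} by Proposition~\ref{Mix} and Lemma~\ref{CF}. It satisfies \eqref{T} because
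\[
\E|Z_0|^p\le\sum_Jv_J^{p/(2\gamma)}e^{-\sqrt{v_J}}\le C(Cp)^{p/\gamma}.
\]

Let $J$ be minimal with $v_J^{1+1/(2\gamma)}\ge4x$. Then $\sqrt{v_J}\le Cx^{\gamma^*}$, and the cube $D$ of side $2^J$ lies in $I_n$ if $c_*$ is small. By \eqref{cost}, with probability at least $\exp(-C\sqrt{v_J})$ the origin is selected for $Z^{(J)}$ and $O_0$ occurs. Independently of this, with probability at least $1/3$, all fields of larger index vanish on at least a quarter of $D$; this follows from Markov's inequality. Now condition on everything except the signs $\varsigma$. Then $S_{I_n}$ is a finite linear combination of independent fair signs. On the two events above, one coefficient is at least $x$. So $S_{I_n}\ge x$ with conditional probability at least $1/4$.

(ii) If the minimum in \eqref{Lambda} is attained by $x^{\gamma^*}$, use (i). If it is attained by $x^2/V$, then $x\le V^{2/3}$. In that case use independent fair signs and the usual lower bound for binomial tails.

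For the remaining case, let $1\le p\le\sqrt V$ and $W_0=V\wedge p^{1/a}$. Then $1\le(W_0/p^2)^{1/(1-a)}\le W_0$. So in Model II we can choose $j_0\le J$ such that $D\subseteq I_n$ and, up to constant factors,
\[
W\asymp W_0,\qquad v\asymp(W_0/p^2)^{1/(1-a)}.
\]
This gives $W^a+\sqrt{Wv^{a-1}}\le Cp$. By \eqref{cost}, with probability at least $e^{-Cp}$ the origin is selected, $O_0$ occurs and the sign of this copy is positive. Given this event, $S_D$ has mean $W/(2\sqrt v)\ge\sqrt W/2$ and variance at most $W$. By Cantelli's inequality, it exceeds half its mean with probability at least $1/17$. Given the marks and the copy at the origin, $S_{I_n\setminus D}$ is symmetric. Since $W/\sqrt v\asymp p^{1/(1-a)}W_0^\beta$, there is a $c_2\in(0,1]$ such that
\[
\p\big(S_{I_n}\ge c_2\,p^{1/(1-a)}(V\wedge p^{1/a})^\beta\big)\ge e^{-Cp}.
\]
The middle term of \eqref{Lambda} is the solution $p$ of $p^{1/(1-a)}(V\wedge p^{1/a})^\beta=x$. So the choice $p=\Lambda(x,V)/c_2$ proves (ii). This choice is admissible for small $c_*$, because $1\le\Lambda(x,V)\le x^{\gamma^*}\le c_*^{\gamma^*}\sqrt V$.
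\end{proof}

For $N\ge2$ and $a=1/N$, part (i) gives one exponentially mixing field which attains the order $V^{\gamma^*}$ in \eqref{nr3} for every small fixed $\varepsilon$. Thus, for a fixed deviation, exponential mixing guarantees no better order than arbitrarily slow mixing.

\section{An application to the functional kernel regression model}\label{S5}
We use the model of \cite{FV04} in the spatial form of \cite{K17}. Let $\mathcal D\subseteq\R^d$ be convex and compact, let $\cH=L^2(\mathcal D)$ with respect to a finite measure, and let $C^0(\mathcal D)\subseteq\mathcal S\subseteq\cH$. Let $\varrho$ be a pseudo-metric on $\mathcal S$ with $\varrho(x,y)\le\|x-y\|$. The field $(X_s,Y_s)$ takes values in $\mathcal S\times\cH$ and is stationary and $\alpha$-mixing. The operator $\Psi(x)=\E[Y_0\mid X_0=x]$ is estimated by
\[
\hat\Psi_h(x)=\frac{\sum_{s\in I_n}Y_sw_x(X_s)}{\sum_{s\in I_n}w_x(X_s)},\qquad w_x=K(\varrho(\cdot,x)/h).
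\]
Put $\phi_x=\E w_x(X_0)$, $\Psi_h(x)=\E[Y_0w_x(X_0)]/\phi_x$ and $F_x(h)=\p(\varrho(X_0,x)\le h)$. We assume the following.
\begin{enumerate}
\item $K\ge0$ is nonincreasing, Lipschitz on $[0,1]$ and zero on $(1,\infty)$.
\item $F_x(h+\delta)-F_x(h-\delta)\le C\delta/h$ for all $x\in\mathcal S$, all small $h$ and $0<\delta\le h$.
\item $Y_0$ satisfies \eqref{T}.
\end{enumerate}
Let $\cG(R)$ be the set of functions on $\mathcal D$ whose supremum norm and Lipschitz constant sum to at most $R$. For $\delta\le R$, it contains a $\delta$-net for $\|\cdot\|$ with at most $\exp(C(R/\delta)^d)$ points \citep[Lemma~4.1]{K17}.

\begin{theorem}[Uniform convergence without a mixing rate]\label{Reg}
Let $n$ run through a sequence of distinct points of $\N^N$ with $V=|I_n|\to\infty$. Let $h=h_n\to0$, let $R=R_n$ be bounded away from zero, and let $\phi=\inf_{x\in\cG(R)}\phi_x>0$. Assume Conditions 1--3 and
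\[
\Delta_n:=\Big(\frac{(R/h)^{2d}}{V\phi^{2d+1}}\Big)^{1/(2d+2)}\longrightarrow0.
\]
Then
\[
\sup_{x\in\cG(R)}\|\hat\Psi_h(x)-\Psi_h(x)\|=\mathcal O\big((\log V)^{1/\gamma}\Delta_n\big)\quad a.s.
\]
\end{theorem}
\begin{proof}
Note that $\sum_n|I_n|^{-2}<\infty$. For $B=e\kappa(4\log V)^{1/\gamma}$, Markov's inequality gives $\p(\|Y_0\|>B)\le V^{-4}$. Replace $Y_s$ by $Y_s\one\{\|Y_s\|\le B\}$. Almost surely, this eventually leaves $\hat\Psi_h$ unchanged. It changes $\Psi_h$ by at most $C/(V^2\phi)\le C\Delta_n^{2d+2}$. So we may assume $\|Y_s\|\le B$.

Take a $\delta$-net of $\cG(R)$ with $\delta=h\phi\Delta_n$. Then
\[
(R/\delta)^d=\Delta_n\sqrt{V\phi}\ge cV^{d/(2d+2)}.
\]
If $z$ is in the net and $\|x-z\|\le\delta$, then
\[
|w_x-w_z|\le g_z:=C\delta/h+K(0)\one\{h-\delta<\varrho(\cdot,z)\le h+\delta\},\qquad\E g_z(X_0)\le C\phi\Delta_n.
\]
The three fields $w_z(X_s)$, $Y_sw_z(X_s)/B$ and $g_z(X_s)$ are bounded by $C$ and have second moments at most $C\phi_z$. Apply \eqref{nr1} to their centered versions, with $p$ a large multiple of $\Delta_n\sqrt{V\phi}$. By Markov's inequality and a union bound over the net, with probability at least $1-V^{-2}$ all their sample means are within
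\[
C\big(p\sqrt{\phi_z/V}+p^2/V\big)\le C\Delta_n\phi_z
\]
of their expectations. Also $\phi_z\le\phi_x+C\phi\Delta_n\le C\phi_x$. So on this event, for all $x\in\cG(R)$, the sample means of $w_x(X_s)$ and $Y_sw_x(X_s)/B$ are within $C\Delta_n\phi_x$ of their expectations. Taking the quotient gives $\|\hat\Psi_h(x)-\Psi_h(x)\|\le CB\Delta_n$ for large $V$. The Borel--Cantelli lemma completes the proof.
\end{proof}

We compare this with \citet[Theorem~4.3]{K17}. The assumptions there imply Conditions 1--3; our second condition follows from Condition~6 of that paper at bandwidth $2h$. As shown there, they also give $\phi\asymp\inf_{x\in\cG(R)}F_x(h)$ and a bias $\sup_x\|\Psi_h(x)-\Psi(x)\|=\mathcal O(h^r)$, where $r$ is the H\"older exponent of $\Psi$. With $\chi=2/(N(5d+2))$, that theorem requires $hV^\chi\to\infty$, and its rate contains the term $R^{5d/2}(\log V)^7V^{-\chi}/\phi$. Under the same requirement,
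\[
\Delta_n\le CR\,V^{\chi d/(d+1)-1/(2d+2)}/\phi.
\]
The exponent of $V$ here is less than $-\chi$ as soon as $\chi<1/(4d+2)$, which holds for every $N\ge2$. So the bound on the stochastic error improves by a power of $V$, its order no longer depends on the lattice dimension, and exponential mixing is not needed. We do not claim that this regression rate is minimax; the optimality in Section~\ref{S4} concerns the exponential inequalities.

\appendix
\section{Appendix}
\begin{lemma}[\cite{B93}]\label{Bradley}
A stationary $\alpha$-mixing field satisfies $\rho(k)\le2\pi\alpha(k)$ for all $k\ge1$.
\end{lemma}
\begin{proof}
We recall Bradley's argument. By approximation, it suffices to consider standardized, finitely-valued functions $f,g$ of the field on two finite sets at distance at least $k$. Let $(f_i,g_i)$, $1\le i\le m$, be their translates by the vectors $(it,\ldots,it)$. For large $t$, the two unions of translated sets are still at distance at least $k$. Hence
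\[
\Big|\p\Big(\sum f_i>0,\sum g_i>0\Big)-\p\Big(\sum f_i>0\Big)\p\Big(\sum g_i>0\Big)\Big|\le\alpha(k).
\]
As $t\to\infty$ the pairs become independent, so the bound holds for independent copies of $(f,g)$. As $m\to\infty$, the left-hand side then tends to $|\arcsin\E[fg]|/(2\pi)$ by the central limit theorem.
\end{proof}

\begin{lemma}[\cite{CF63}; see also \cite{B05}]\label{CF}
If the $\sigma$-algebras $\cF_i\vee\cG_i$, $i\in\N$, are independent, then $\rho(\bigvee_i\cF_i,\bigvee_i\cG_i)=\sup_i\rho(\cF_i,\cG_i)$.
\end{lemma}

\begin{lemma}[\cite{Bo70}]\label{Bonami}
For $p\ge2$, $x,y_1,\ldots,y_m\in\cH$ and independent fair signs $\epsilon_i$,
\[
\Big\|x+\sum\epsilon_iy_i\Big\|_p^2\le\|x\|^2+(p-1)\sum\|y_i\|^2.
\]
\end{lemma}
\begin{proof}
For $\cH=\R$ and $m=1$ this is Bonami's two-point inequality. Apply it to the numbers $u_\pm=(\|x+y_1\|\pm\|x-y_1\|)/2$, which satisfy $u_+^2+u_-^2=\|x\|^2+\|y_1\|^2$ and $|u_-|\le\|y_1\|$. This gives the case $m=1$ in $\cH$. The general case follows by induction, using Minkowski's inequality in $L^{p/2}$.
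\end{proof}

\end{document}
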